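\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathptmx,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A sparse Hall criterion for the $\infty$-Wasserstein distance]{A sparse Hall criterion for the $\infty$-Wasserstein distance, and rates of convergence up to logarithms for every compactly supported measure}
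\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\nu$ be a probability measure on a compact metric space covered by $N\ge3$ balls of radius $r$. We find at most $2N^3$ sets, depending on $\nu$ and $r$, such that every probability measure $\mu$ satisfying Hall's condition at distance $r$ on these sets has $W_\infty(\mu,\nu)\le Cr\log N$. The constant is universal, and the logarithm is optimal up to a factor $\log\log N$, already in the plane. It follows that, for every compactly supported $\nu$, an isoperimetric radius gives the expected $W_\infty$ error of the empirical measure of $n$ independent samples within a factor $C(\log n)^{3/2}$. The upper bound extends to stationary lazy reversible Markov chains. We also prove that in every dominated convex model on a compact space, the minimax $W_\infty$ risk equals Le Cam's two-point bound up to logarithms of the sample size and of a covering number.
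\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be random samples from a measure $\nu\in\cP(D)$. Here $(D,\sd)$ is a compact metric space, for instance $[0,1]^d$, and $\cP(D)$ is the set of its Borel probability measures. The samples have the empirical measure
$$\nu_n:=\frac1n\sum_{i=1}^n\delta_{X_i}.$$
We compare measures in the $\infty$-Wasserstein distance
$$W_\infty(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\operatorname{esssup}_\pi\sd(x,y),$$
where $\Pi(\mu,\nu)$ is the set of couplings. Put $A^r=\{x\in D:\sd(x,A)\le r\}$. By Strassen's form of the marriage theorem, $W_\infty(\mu,\nu)\le r$ exactly when \emph{Hall's condition}
\begin{equation}\label{hall}
\mu(A)\le\nu(A^r)
\end{equation}
holds for every Borel set $A$. On the line it is enough to test half-lines, so $W_\infty$ can be read from distribution functions. In higher dimensions, even after discretization, \eqref{hall} is a system of exponentially many inequalities.

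This paper shows that polynomially many of them always suffice, at the price of one logarithmic factor in $r$. We use this to obtain rates of convergence with no assumption on a density.

\subsection{Motivation and Related Work}

Bounds on $W_\infty(\nu_n,\nu)$ allow one to pass between a point cloud and its continuum limit. They are used for spectral clustering \cite{GTS2,GGHS} and for regularized optimal transport \cite{GNS}. For the uniform measure on $[0,1]^d$, the rate is $(\log n)^{3/4}n^{-1/2}$ when $d=2$, by Leighton and Shor \cite{LS}, and $(\log n/n)^{1/d}$ when $d\ge3$, by Shor and Yukich \cite{SY}. See \cite{COPW} for a recent linear approximation of min-max matching. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} extended these upper bounds to densities bounded above and below. For finite $p$, bounds in $W_p$ follow from moments or covering numbers alone \cite{FG,WB,DFM}. This is impossible for $p=\infty$, where a thin region of low density can dictate the rate.

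Our starting point is the work of Liu, Liu and Lu \cite{LLL} on the interval. They obtained the rate $n^{-1/2}$ for densities that are only bounded below, by combining the quantile formula for $W_\infty$ with the Dvoretzky--Kiefer--Wolfowitz inequality. For finitely many zeros of order at most $k$ they obtained $(\log n/n)^{1/(2k+2)}$. Their closing remark identifies what is missing in higher dimensions: a way to control $W_\infty$ by integrals of the densities. Theorem \ref{main} supplies one for every measure.

The closest earlier result comes from network routing. R\"acke's oblivious routing theorem \cite{R} implies that, in an undirected graph with $N$ vertices and \emph{edge} capacities, polynomially many cuts determine the congestion of every demand within a factor $O(\log N)$; see also \cite{Sh}. We borrow his duality between routings and metrics. We also borrow the telescoping of volume ratios from \cite{CKR,FRT}, and the use of soft partitions from \cite{LN,RGHZL}. Two obstacles separate that theory from $W_\infty$. First, the mass of $A^r\setminus A$ is a \emph{vertex} capacity, and for vertex capacities oblivious routing can lose a power of $N$ \cite{HKLR}. Second, a flow of small congestion need not give a coupling with small displacement when $\mu$ has holes.

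On the statistical side, Donoho and Liu \cite{DL} showed that a Hellinger modulus of continuity governs the estimation of one linear functional over a convex model; see also \cite{JN}. Theorem \ref{minimax} extends this principle, up to logarithms, to the estimation of the entire measure.

\subsection{Main Results}

Let $N(r)$ be the least number of closed balls of radius $r$ that cover $D$. The letters $C,c$ denote positive universal constants, which may change from line to line. In particular they do not depend on the dimension.

\begin{theorem}\label{main}
Let $D$ be a compact metric space, $\nu\in\cP(D)$, $r>0$ and $N\ge\max\{3,N(r)\}$. There is a family $\cA$ of at most $2N^3$ Borel sets such that, for every $\mu\in\cP(D)$,
$$\mu(A)\le\nu(A^r)\ \text{ for all }A\in\cA\qquad\Longrightarrow\qquad W_\infty(\mu,\nu)\le Cr\log N.$$
\end{theorem}

The logarithm cannot be removed, even if many more sets are allowed.

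\begin{theorem}\label{sharp}
Let $D=[0,1]^2$. For every sufficiently small $r>0$ there is $\nu\in\cP(D)$ with the following property. For every $M\ge1/r$ and every family $\cA$ of at most $M$ Borel sets, some $\mu\in\cP(D)$ satisfies \eqref{hall} for all $A\in\cA$, and yet
$$W_\infty(\mu,\nu)\ge c\,r\,\frac{\log(1/r)}{\log\log M}.$$
\end{theorem}

We turn to rates of convergence. Let $H(\mu,\nu)=\arccos\int\sqrt{d\mu\,d\nu}$ be the spherical Hellinger distance, and set
$$\omega_\nu(\ep):=\sup\{W_\infty(\mu,\nu):\ \mu\in\cP(D),\ H(\mu,\nu)\le\ep\}.$$
This is an isoperimetric radius. With $\vartheta(p)=\arcsin\sqrt p$, Lemma \ref{iso} shows that $\omega_\nu(\ep)$ is the least $r$ such that
\begin{equation}\label{isop}
\vartheta(\nu(A^r))\ge\min\{\vartheta(\nu(A))+\ep,\ \pi/2\}\quad\text{for all nonempty Borel sets }A.
\end{equation}
Call a stationary Markov chain with marginal $\nu$ \emph{positive} if its transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\nu)$. Independent samples and lazy reversible chains are positive. Write $\cE(u)=\langle u,(I-P)u\rangle$.

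\begin{theorem}\label{emp}
Let $\nu$ be a probability measure with compact support $D$.
\begin{enumerate}[(i)]
\item If $X_1,\dots,X_n$ are independent and $n\ge2$, then
$$c\,\omega_\nu(n^{-1/2})\le\E W_\infty(\nu_n,\nu)\le C(\log n)^{3/2}\,\omega_\nu(n^{-1/2}).$$
\item Let $(X_i)$ be a positive chain and $r,\ep>0$. Assume that $W_\infty(u^2\nu,\nu)\le r$ whenever $\|u\|_{L^2(\nu)}=1$ and $\cE(u)\le\ep^2$. Then, for $N\ge\max\{3,N(r)\}$,
$$\PP\big(W_\infty(\nu_n,\nu)>Cr\log N\big)\le2N^3e^{-n\ep^2}.$$
\item If a positive chain has spectral gap $\gamma$ and $n\gamma\ge2$, then the upper bound in (i) holds with $n\gamma$ in place of $n$ on the right side.
\end{enumerate}
\end{theorem}

\begin{rem}
Suppose that $D$ is connected and that balls of radius $t\le\diam D$ have mass at least $\lambda t^a$. If $A\neq\emptyset$ and $A^r\ne D$, then $A^r\setminus A$ contains a ball of radius $r/3$. Hence $\omega_\nu(\ep)\le3(\ep/\lambda)^{1/a}$, and the choices $a=1$ and $a=k+1$ give the two exponents of \cite{LLL}. For the uniform measure on the square, $\omega_\nu(\ep)$ is of order $\ep$. So by \cite{LS} some power of $\log n$ is necessary in (i).
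\end{rem}

If $\nu$ is known to lie in a model $\cM\subset\cP(D)$, other estimators may do better than $\nu_n$. We also allow indirect data. Fix a Markov kernel $K$ from $D$ to a measurable space, and suppose that we observe $n$ independent samples from $\nu K$. Define
\begin{align*}
\mathcal R_n(\cM)&:=\inf_{\hat\nu}\sup_{\nu\in\cM}\E W_\infty(\hat\nu,\nu),\\
\omega_\cM(\ep)&:=\sup\{W_\infty(\mu,\nu):\ \mu,\nu\in\cM,\ H(\mu K,\nu K)\le\ep\},
\end{align*}
where the infimum runs over all estimators with values in $\cP(D)$.

\begin{theorem}\label{minimax}
Let $D$ be compact, and let $\cM\subset\cP(D)$ be convex with more than one element. Assume that the measures $\nu K$, $\nu\in\cM$, are dominated by one $\sigma$-finite measure. For $n\ge2$ put $r_n=\omega_\cM(n^{-1/2})$. Then
$$\frac{r_n}{16}\le\mathcal R_n(\cM)\le C\,r_n\big(\log(n+N(r_n))\big)^{5/2}.$$
\end{theorem}

Here is the idea behind Theorem \ref{main}. After discretizing, we find $N^2$ functions in which every smoothed cutoff function has an expansion. The total oscillation of the terms of this expansion is bounded by the mass of the region where the cutoff varies. Hall's condition on the level sets of these $N^2$ functions therefore controls the excess of $\mu$ over $\nu$ inside any cutoff. Given an arbitrary set, we surround it by a bounded number of shells of width about $r\log N$, and place the cutoff in the shell with the lightest core. The other shells absorb the excess.

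Theorem \ref{main} also gives a substitute for the quantile formula. For $\phi:D\to\R$, let $Q_{\mu,\phi}$ be the quantile function of $\phi_\sharp\mu$.

\begin{Corollary}\label{quant}
Let $D$ be compact, $\nu\in\cP(D)$, $0<\delta\le\diam D$ and $N\ge\max\{3,N(\delta)\}$. There is a family $\Phi$ of at most $2N^3(2+\log_2(\diam D/\delta))$ functions, each $1$-Lipschitz, such that for every $\mu\in\cP(D)$,
$$w\le W_\infty(\mu,\nu)\le C(w+\delta)\log N,\qquad\text{where }w=\max_{\phi\in\Phi}\|Q_{\mu,\phi}-Q_{\nu,\phi}\|_{L^\infty(0,1)}.$$
\end{Corollary}

\subsection{Discussion}

The $W_\infty$-ball of radius $r$ around $\nu$ is convex. Theorem \ref{main} encloses it in an intersection of $2N^3$ half-spaces, which in turn lies in the ball of radius $Cr\log N$. Since the statement is deterministic, it applies to \emph{any} random probability measure $\mu$:
\begin{equation}\label{union}
\frac{\PP\big(W_\infty(\mu,\nu)>Cr\log N\big)}{2N^3}\le\sup_A\PP\big(\mu(A)>\nu(A^r)\big)\le\PP\big(W_\infty(\mu,\nu)>r\big).
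\end{equation}
Thus a matching theorem follows from a tail bound for the mass of one fixed set, whatever the dependence among the points. The output of Markov chain Monte Carlo, one of the motivations of \cite{LLL}, is the case worked out here.

Theorem \ref{minimax} covers H\"older balls of densities that may vanish, monotone densities, and deconvolution with absolutely continuous noise. In each case it reduces the minimax problem to an extremal problem about two measures. We do not claim that the powers of the logarithm in Theorems \ref{emp} and \ref{minimax} are optimal. For densities bounded above and below, \cite{LS,SY,GTS} give smaller powers. We also make no claim about the cost of computing $\cA$.

Section 2 fixes notation and collects auxiliary facts. Sections 3.1--3.4 prove the four theorems in order, and Section 3.5 proves the corollary.

\section{Preliminaries and notations}

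\subsection{Notations}

Balls $B(x,t)$ are closed, and $\emptyset^r=\emptyset$. Note that $(A^r)^s\subset A^{r+s}$. We write $\mu(g)=\int g\,d\mu$. For a function $g$ on a finite metric space, set
$$g^+(x)=\max_{B(x,1)}g,\qquad \osc_tg(x)=\max_{B(x,t)}g-\min_{B(x,t)}g,\qquad\osc=\osc_1.$$
Two measures $\mu,\nu$ are called \emph{$r$-comparable} if, for all Borel sets $A$,
$$\mu(A)\le30\,\nu(A^r)\quad\text{and}\quad\nu(A)\le30\,\mu(A^r).$$

\subsection{Useful lemmas}

\begin{lemma}[Strassen \cite{St}]\label{strassen}
For $\mu,\nu\in\cP(D)$ and $r\ge0$, we have $W_\infty(\mu,\nu)\le r$ if and only if \eqref{hall} holds for every Borel set $A$.
\end{lemma}

\begin{lemma}\label{iso}
The inequality $\omega_\nu(\ep)\le r$ is equivalent to \eqref{isop}. Moreover, $\omega_\nu(j\ep)\le j\,\omega_\nu(\ep)$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
Let $A\ne\emptyset$. The Cauchy--Schwarz inequality on $A$ and on its complement gives
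$$H(\mu,\nu)\ge\vartheta(\mu(A))-\vartheta(\nu(A)).$$
For any prescribed value $\mu(A)\in[\nu(A),1]$, equality is attained by rescaling $\nu$ on $A$ and on its complement. If $\nu(A)=0$, put the mass $\mu(A)$ at a point of $A$ instead. So the right side of \eqref{isop} is the maximum of $\vartheta(\mu(A))$ subject to $H(\mu,\nu)\le\ep$. Lemma \ref{strassen} gives the first claim, and iterating \eqref{isop} gives the second.
\end{proof}

\begin{lemma}\label{convex}
In the setting of Theorem \ref{minimax}, $\omega_\cM(j\ep)\le3j\,\omega_\cM(\ep)$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
Let $p,q$ be the densities of $\mu K,\nu K$, and let $p_t=(1-t)p+tq\ge t(1-t)(p+q)$. The curve $t\mapsto\sqrt{p_t}$ on the unit sphere of $L^2$ has speed
$$\frac12\Big(\int\frac{(p-q)^2}{p_t}\Big)^{1/2}\le\frac{\|\sqrt p-\sqrt q\|_2}{\sqrt{2t(1-t)}}.$$
Its length is therefore at most $(\pi/\sqrt2)H(\mu K,\nu K)$. If $H(\mu K,\nu K)\le j\ep$, cut it into $3j$ arcs of length at most $\ep$. Now use the convexity of $\cM$ and the triangle inequality for $W_\infty$.
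\end{proof}

The next lemma is the testing theorem of Le Cam and Birg\'e; see \cite[Section 16.4]{LC} or \cite[Appendix D]{GV}. The factor $2$ allows the test to be nonrandomized.

\begin{lemma}\label{test}
Let $\mathcal Q_0,\mathcal Q_1$ be convex sets of probability measures dominated by one $\sigma$-finite measure. Assume $H(Q_0,Q_1)\ge\ep$ for all $Q_0\in\mathcal Q_0$ and $Q_1\in\mathcal Q_1$. There is a test between them, based on $m$ independent observations, whose error probability is at most $2e^{-m\ep^2/2}$ under every measure in $\mathcal Q_0\cup\mathcal Q_1$.
\end{lemma}

The last lemma uses the standard spectral form of Chernoff's method, as in \cite{LP,Wu}.

\begin{lemma}\label{chernoff}
Under the assumptions of Theorem \ref{emp}(ii), every Borel set $A$ satisfies
$$\PP\big(\nu_n(A)>\nu(A^r)\big)\le e^{-n\ep^2}.$$
\end{lemma}

\begin{proof}
We may assume $\nu(A)>0$ and $\nu(A^r)<1$. For $a\in[0,1]$, let $I(a)$ be the infimum of $\cE(u)$ over unit vectors with $\int_Au^2\,d\nu=a$. Since
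$$\cE(u)=\frac12\iint(u(x)-u(y))^2P(x,dy)\,\nu(dx),$$
we have $\cE(|u|)\le\cE(u)$, and $\rho\mapsto\cE(\sqrt\rho)$ is convex. So $I$ is finite, nonnegative and convex. It vanishes at $\nu(A)$. By the assumption and Lemma \ref{strassen}, $I(a)\ge\ep^2$ for $a>\nu(A^r)$.

Fix $a\in(\nu(A^r),1)$ and a subgradient $\lambda\ge0$ of $I$ at $a$. Let $G$ be multiplication by $e^{\lambda\one_A}$. As $P^{1/2}1=1$,
$$\E e^{\lambda n\nu_n(A)}=\langle1,(P^{1/2}GP^{1/2})^n1\rangle\le\|G^{1/2}PG^{1/2}\|^n.$$
By Jensen's inequality,
$$\|G^{1/2}PG^{1/2}\|=\sup_{\|u\|=1}\frac{1-\cE(u)}{\int e^{-\lambda\one_A}u^2\,d\nu}\le\sup_{a'}e^{\lambda a'-I(a')}=e^{\lambda a-I(a)}.$$
Markov's inequality gives $\PP(\nu_n(A)\ge a)\le e^{-n\ep^2}$. Let $a\downarrow\nu(A^r)$.
\end{proof}

\section{The sparse criterion and rates of convergence}

\subsection{Proof of Theorem \ref{main}}

We first work in a finite metric space $(V,\sd)$ with $|V|\le N$, where $N\ge3$. Put $L=2\log N$, so that $L>2$ and $e^{-L}\le2^{-L}\le1/N$. Define a smoothing kernel by
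$$w(x,z)=e^{-\sd(x,z)}\one_{\{\sd(x,z)\le L\}},\qquad k_z(x)=\frac{w(x,z)}{\sum_{z'}w(x,z')},\qquad kf=\sum_zf(z)k_z.$$
The denominators are at least $1$. If $\sd(x,y)\le1$, then $w(y,z)\le e\,(w(x,z)+1/N)$, so the denominators at $x$ and $y$ differ by a factor of at most $2e$. It follows that
\begin{equation}\label{envelope}
\sum_zk_z^+(x)\le4e^2\le30\qquad\text{for all }x\in V.
\end{equation}

A \emph{routing} is a family $F=(F_{ab})_{a,b\in V}$ of real functions on $V$ such that
\begin{equation}\label{routing}
kf-\bar f=\sum_{a,b}\big(f(a)-f(b)\big)F_{ab}\qquad\text{for all }f:V\to\R,
\end{equation}
where $\bar f$ is the arithmetic mean of $f$. Routings form an affine space. The following lemma is the central estimate.

\begin{lemma}\label{key}
Let $\Lambda$ be a pseudometric on $V$, and let $\ell:V\to(0,\infty)$ satisfy
\begin{equation}\label{local}
\Lambda(x,z)\le\ell(x)\,\sd(x,z)/L\qquad\text{whenever }\sd(x,z)\le L.
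\end{equation}
There is a routing $F$ such that, with a universal constant $C_1$,
$$\sum_{a,b}\Lambda(a,b)\osc F_{ab}(x)\le C_1\ell^+(x)\qquad\text{for all }x\in V.$$
\end{lemma}

\begin{proof}
\textbf{\emph{Step 1:}} We construct $F$. Let $h(t)$ equal $1$ on $[0,1]$, $t^{-L}$ on $(1,2]$, and $0$ on $(2,\infty)$. For $s>0$ put
$$Z_y(s)=\sum_ah\big(\Lambda(y,a)/s\big),\qquad p_s(y,a)=\frac{h(\Lambda(y,a)/s)}{Z_y(s)}.$$
Each $Z_y$ is nondecreasing, with values in $[1,N]$. Fix $T>\max\Lambda+2\max\ell$. For $s\ge T$ the distribution $p_s(y,\cdot)$ is uniform. Define
\begin{align*}
I^s_{ab}(y)&=\one_{\{\ell(y)\le s\le2\ell(y)\}}k_a(y)p_s(y,b)+\one_{\{\ell(y)\le s\le T\}}p_s(y,a)p_{2s}(y,b),\\
F_{ab}(y)&=\frac1{\log2}\int_0^TI^s_{ab}(y)\,\frac{ds}s.
\end{align*}
Write $p_sf(y)=\sum_ap_s(y,a)f(a)$. The right side of \eqref{routing} at $y$ equals
$$\frac1{\log2}\bigg[\int_{\ell(y)}^{2\ell(y)}(kf-p_sf)(y)\frac{ds}s+\int_{\ell(y)}^T(p_sf-p_{2s}f)(y)\frac{ds}s\bigg].$$
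This telescopes to $kf(y)-\frac1{\log2}\int_T^{2T}p_sf(y)\frac{ds}s=kf(y)-\bar f$. So $F$ is a routing.

\medskip
\textbf{\emph{Step 2:}} We bound $p_s(y,\cdot)$ uniformly for $y$ near a fixed point $x$. Let $0<\tau\le s/L$ and $\Lambda(x,y)\le\tau$. Then
\begin{equation}\label{sandwich}
h\Big(\frac{\Lambda(x,a)}{s-\tau}\Big)\le h\Big(\frac{\Lambda(y,a)}s\Big)\le h\Big(\frac{\Lambda(x,a)}{s+\tau}\Big).
\end{equation}
The second inequality is trivial if $\Lambda(x,a)\le s+\tau$. Otherwise it follows from $(\Lambda(x,a)-\tau)/s\ge\Lambda(x,a)/(s+\tau)$. The same argument, with $x,y$ exchanged and $s-\tau$ in place of $s$, gives the first.

By \eqref{sandwich},
$$p^-_s(a)\le p_s(y,a)\le p^+_s(a),\qquad\text{where }p_s^\pm(a):=\frac{h\big(\Lambda(x,a)/(s\pm\tau)\big)}{Z_x(s\mp\tau)}.$$
These envelopes do not depend on $y$. They vanish when $\Lambda(x,a)>3s$, and
$$\sum_ap_s^\pm(a)=e^{\pm\Delta(s)},\qquad\Delta(s):=\log Z_x(s+\tau)-\log Z_x(s-\tau).$$
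For $\lambda\ge1$ we have $h(t/\lambda)\le\lambda^L(h(t)+2^{-L})$, and so $Z_x(\lambda s')\le2\lambda^LZ_x(s')$ for all $s'>0$. Therefore
\begin{equation}\label{ratio}
e^{\Delta(s)}\le2\Big(\frac{L+1}{L-1}\Big)^L\le18.
\end{equation}

\medskip
\textbf{\emph{Step 3:}} We sum over scales. Put $\Psi(s)=\sum_{a,b}\Lambda(a,b)\osc I^s_{ab}(x)$. It suffices to prove $\int_0^T\Psi(s)\frac{ds}s\le C\ell^+(x)$. Applying \eqref{local} at both points gives
\begin{equation}\label{both}
\Lambda(x,y)\le\min\{\ell(x),\ell(y)\}/L\qquad\text{for }y\in B(x,1).
\end{equation}

Suppose first that $s\le2\ell^+(x)$. For $y\in B(x,1)$, the function $I^s_{ab}$ vanishes at $y$ unless $\ell(y)\le s$. In that case \eqref{both} lets us apply Step 2, at the scales $s$ and $2s$, with $\tau=s/L$. Also $k_a(y)>0$ implies $\Lambda(y,a)\le\ell(y)\le s$, and so $\Lambda(x,a)\le3s$. Thus, throughout $B(x,1)$,
$$0\le I^s_{ab}\le k_a^+(x)\one_{\{\Lambda(x,a)\le3s\}}\,p^+_s(b)+p_s^+(a)p_{2s}^+(b).$$
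The right side vanishes when $\Lambda(a,b)>9s$. By \eqref{envelope} and \eqref{ratio}, $\Psi(s)\le9s(30\cdot18+18^2)$. These scales contribute at most $C\ell^+(x)$.

Now let $2\ell^+(x)<s\le T$. Then $I^s_{ab}(y)=p_s(y,a)p_{2s}(y,b)$ for every $y\in B(x,1)$. Apply Step 2 with $\tau=\ell(x)/L$, which does not depend on $s$. We obtain
\begin{align*}
\Psi(s)&\le9s\sum_{a,b}\big(p^+_s(a)p^+_{2s}(b)-p^-_s(a)p^-_{2s}(b)\big)\\
&=18s\sinh\big(\Delta(s)+\Delta(2s)\big)\le Cs\big(\Delta(s)+\Delta(2s)\big),
\end{align*}
where the last step uses \eqref{ratio}. Since $\log Z_x$ is nondecreasing with values in $[0,\log N]$,
$$\int_{2\ell^+(x)}^\infty\Delta(s)\,ds\le2\tau\log N=\ell(x).$$
So these scales also contribute at most $C\ell^+(x)$.
\end{proof}

Duality now produces one routing that serves many functions at once. Let $\Sigma(f)$ be the set of $x\in V$ such that $f$ is not constant on $B(x,L+1)$.

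\begin{lemma}\label{dual}
Let $\sigma\in\cP(V)$, and let $\mathcal F$ be any nonempty finite family of $(1/L)$-Lipschitz functions on $V$. There is a routing $F$ such that
$$\sum_{a,b}|f(a)-f(b)|\,\sigma(\osc F_{ab})\le C_1\,\sigma(\Sigma(f))\qquad\text{for all }f\in\mathcal F.$$
\end{lemma}

\begin{proof}
Let $\Xi(F,f)$ be the left side minus the right side. Given a probability vector $(\alpha_f)_{f\in\mathcal F}$ and $\eta>0$, set
$$\Lambda(a,b)=\sum_f\alpha_f|f(a)-f(b)|,\qquad\ell(x)=\eta+\sum_f\alpha_f\one_{\{f\text{ is not constant on }B(x,L)\}}.$$
Then \eqref{local} holds, and $\ell^+\le\eta+\sum_f\alpha_f\one_{\Sigma(f)}$. Integrate the conclusion of Lemma \ref{key} against $\sigma$ and let $\eta\to0$. This gives $\inf_F\sum_f\alpha_f\Xi(F,f)\le0$.

The sum is convex and continuous in $F$, and linear in $\alpha$, which ranges over a compact simplex. The minimax theorem \cite{Si} gives $\inf_F\max_f\Xi(F,f)\le0$. The function $F\mapsto\max_f\Xi(F,f)$ is a maximum of finitely many affine functions, and it is bounded below by $-C_1$. Minimizing it over routings is thus a feasible linear program with finite value, so the infimum is attained.
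\end{proof}

Theorem \ref{main} is the case $\sigma=\nu$ of part (ii) below. The extra generality is needed for Theorem \ref{minimax}, where $\nu$ is unknown.

\begin{prop}\label{robust}
Let $D$ be compact, $r>0$ and $N\ge\max\{3,N(r)\}$.
\begin{enumerate}[(i)]
\item There is a family $\cA_0$ of at most $2N^2$ Borel sets such that any $\mu,\nu\in\cP(D)$ satisfying \eqref{hall} on $\cA_0$ are $Cr\log N$-comparable.
\item For every $\sigma\in\cP(D)$ there is a family $\cA$ of at most $2N^3$ Borel sets with the following property. If $\mu,\nu\in\cP(D)$ satisfy \eqref{hall} on $\cA$, and $\nu$ is $r$-comparable to $\sigma$, then $W_\infty(\mu,\nu)\le Cr\log N$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{\emph{Step 1:}} We discretize. Choose $V\subset D$ with $|V|\le N$ and a Borel map $q:D\to V$ with $\sd(x,q(x))\le r$. All our sets will have the form $q^{-1}(S)$ with $S\subset V$. Since $(q^{-1}(S))^r\subset q^{-1}(S^{3r})$, Hall's condition on $q^{-1}(S)$ at distance $r$ implies Hall's condition on $S$ at distance $3r$ for the pushforwards under $q$. Comparability transfers in the same way. Conversely, a bound on $W_\infty$ or a comparability statement for the pushforwards gives one on $D$, with the distance increased by $2r$.

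Divide the metric by $6r$. We may now assume that all measures live on $V$ and that the hypotheses hold at distance $1/2$. We must prove the conclusions at distance $CL$.

\medskip
\textbf{\emph{Step 2:}} We prove (i). For every $z$ and every level set $U=\{k_z>t\}$ other than $\emptyset$ and $V$, put $U$ and $V\setminus U^{1/2}$ in $\cA_0$. This gives at most $2N(N-1)$ sets. Hall's condition on them implies
$$\mu(U)\le\nu(U^{1/2}),\qquad\nu(U)\le\mu(U^{1/2}),$$
the latter because $(V\setminus U^{1/2})^{1/2}$ is disjoint from $U$. Integrating over $t$ gives $\mu(k_z)\le\nu(k_z^+)$ and $\nu(k_z)\le\mu(k_z^+)$. For any $S\subset V$, \eqref{envelope} now yields
\begin{equation}\label{compare}
\nu(S)\le\sum_{z\in S^L}\nu(k_z)\le\sum_{z\in S^L}\mu(k_z^+)\le30\,\mu(S^{2L+1}).
\end{equation}
The same holds with $\mu$ and $\nu$ exchanged.

\medskip
\textbf{\emph{Step 3:}} We define $\cA$. Let $J=1+\lceil30^3C_1\rceil$ and $t_j=(11j+5)L$. For nonempty $S\subset V$ and $0\le j<J$, define the cutoff
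$$f_{S,j}(x)=\min\Big\{1,\ \Big(1-\frac{\sd(x,S)-t_j}L\Big)_+\Big\}.$$
Let $F$ be the routing given by Lemma \ref{dual} for $\sigma$ and the family of all these cutoffs. Let $\cA$ consist of $\cA_0$ and all sets $\{F_{ab}>t\}$ and $\{F_{ab}<t\}$ other than $\emptyset$ and $V$. Then $|\cA|\le2(N-1)(N+N^2)\le2N^3$.

Let $\mu,\nu$ be as in (ii), and let $g=F_{ab}$. Integrating Hall's condition over the level sets of $g$ shows that $\mu(g)$ lies between $\int\min_{B(x,1/2)}g\,d\nu(x)$ and $\int\max_{B(x,1/2)}g\,d\nu(x)$. So does $\nu(g)$. Hence
$$|\mu(g)-\nu(g)|\le\nu(\osc_{1/2}g)\le30\,\sigma(\osc g).$$
The second inequality follows from comparability, since $\{\osc_{1/2}g>t\}^{1/2}\subset\{\osc g>t\}$. By \eqref{routing} and Lemma \ref{dual}, every cutoff $f=f_{S,j}$ satisfies
\begin{equation}\label{excess}
\mu(kf)-\nu(kf)\le30\,C_1\,\sigma(\Sigma(f))\le30^2C_1\,\nu\big(\Sigma(f)^{1/2}\big).
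\end{equation}

\medskip
\textbf{\emph{Step 4:}} We verify Hall's condition for an arbitrary nonempty $S\subset V$. Write $\phi=\sd(\cdot,S)$. For $0\le j<J$ consider the shells and their cores
$$U_j=\{11jL<\phi<11(j+1)L\},\qquad E_j=\{t_j-2L<\phi<t_j+3L\}.$$
The shells are disjoint subsets of $S^{11JL}\setminus S$. Since $L>2$, we have $\Sigma(f_{S,j})^{1/2}\subset E_j$ and $E_j^{2L+1}\subset U_j$. Choose $i$ minimizing $\nu(E_i)$, and call the minimum $m$. By \eqref{compare},
$$\nu(U_j)\ge m,\qquad\mu(U_j)\ge m/30\qquad\text{for all }j.$$
Let $f=f_{S,i}$. The function $kf$ takes values in $[0,1]$. It equals $1$ on $\{\phi\le t_i-L\}$ and $0$ on $\{\phi\ge t_i+2L\}$. Thus
$$\mu(kf)\ge\mu(S)+\frac{im}{30},\qquad\nu(kf)\le\nu(S^{11JL})-(J-1-i)m.$$
Together with \eqref{excess}, this gives
$$\mu(S)\le\nu(S^{11JL})+\Big(30^2C_1-\frac{J-1}{30}\Big)m\le\nu(S^{11JL}).$$
By Lemma \ref{strassen}, $W_\infty(\mu,\nu)\le11JL$. This proves the proposition and Theorem \ref{main}.
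\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

We hide a random cut in a diamond graph. These graphs are a classical source of logarithmic lower bounds \cite{IW}.

\begin{proof}
Let $m$ be the largest integer with $rm\le\delta_0:=16^{-m}/6$. For small $r$ we have $c\log(1/r)\le m\le\log(1/r)$.

\medskip
\textbf{\emph{Step 1:}} We construct a random signed measure. Let $G_0$ be a single oriented edge. Obtain $G_j$ from $G_{j-1}$ by replacing each edge $e=(e_-,e_+)$ with two oriented paths of length two from $e_-$ to $e_+$. The graph $G_m$ is simple and planar, and its vertex set $V$ has at most $4^m$ elements. For $S\subset V$, let $\partial_jS$ be the set of edges of $G_j$ with exactly one endpoint in $S$. Each edge of $G_j$ gives rise to $2^{m-j}$ paths in $G_m$ joining its endpoints, and all these paths are edge-disjoint. Hence
\begin{equation}\label{paths}
2^{m-j}|\partial_jS|\le|\partial_mS|.
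\end{equation}

Let $\Omega_0$ consist of the edge of $G_0$. For each $e\in\Omega_{j-1}$ and each of the two paths replacing $e$, put one of the two edges of that path in $\Omega_j$. Make these choices uniformly and independently. Then $|\Omega_j|=2^j$.

There is a set $S_*\subset V$ such that, for all $j$, we have $\partial_jS_*=\Omega_j$ and $e_+\in S_*$ for $e\in\Omega_j$. Indeed, put the middle vertex of a path replacing $e\in\Omega_{j-1}$ in $S_*$ exactly when the first edge of the path was chosen. Put every other new vertex on the side of its two neighbors. Define
$$b=\sum_{j=1}^m2^{m-j}\sum_{e\in\Omega_j}(\delta_{e_+}-\delta_{e_-}).$$
Then $b(S_*)=m2^m$ and $|\partial_mS_*|=2^m$. Also $|b(S)|\le m2^m$ for all $S$.

\medskip
\textbf{\emph{Step 2:}} We show that a fixed set detects little of $b$. Let $J$ be the least integer with $2^J\ge m+\log M$, and put $\Gamma=3J+3\le C\log\log M$. Fix $S\subset V$ and let $\kappa=|\partial_mS|$. We claim that
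\begin{equation}\label{hidden}
\PP\big(b(S)>\Gamma\kappa\big)\le me^{-2^J}<1/M.
\end{equation}
We have $b(S)\le\sum_{j=1}^mY_j$, where $Y_j=2^{m-j}|\partial_jS\cap\Omega_j|\le\kappa$ by \eqref{paths}. We may assume $\kappa>0$. Let $j_0\ge1$ be the first index with $\partial_{j_0}S\ne\emptyset$, so that $2^{m-j_0}\le\kappa$. The indices $j<j_0+3J$ contribute at most $3J\kappa$.

For $j\ge j_0+3J$, condition on $\Omega_{j-J}$. Then $Y_j$ is a sum of independent nonnegative terms, one for each edge of $\Omega_{j-J}$. Each term is at most $2^{m-j+J}\le4^{-J}\kappa$. Each edge of $G_j$ lies in $\Omega_j$ with conditional probability at most $2^{-J}$, so the conditional mean of $Y_j$ is at most $2^{-J}\kappa$. Using $e^t\le1+2t$ on $[0,1]$, we get
$$\E\exp(4^JY_j/\kappa)\le\exp(2\cdot2^J),\qquad\text{so}\qquad\PP\big(Y_j>3\cdot2^{-J}\kappa\big)\le e^{-2^J}.$$
Since $m2^{-J}\le1$, a union bound over $j$ proves \eqref{hidden}.

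\medskip
\textbf{\emph{Step 3:}} We place the graph in the square. By Schnyder's theorem \cite{Sc}, a simple planar graph with $v$ vertices has a straight-line embedding with vertices in $\{0,\dots,v\}^2$. Apply this to $G_m$, scale by $4^{-m}$, and split each edge at its midpoint. The resulting half-edges have endpoints in a lattice of mesh $\xi=4^{-m}/2$. A nondegenerate lattice triangle has area at least $\xi^2/2$. So a lattice point outside a half-edge is at distance at least $\xi^2/\sqrt2\ge\delta_0$ from it. In particular, disjoint half-edges are at least $\delta_0$ apart.

Let $\nu_0$ be length measure on the drawing plus a unit atom at each vertex of $V$. Let $\nu$ be its normalization. Given $\cA$, use \eqref{hidden} to fix an outcome such that $b(A\cap V)\le\Gamma|\partial_m(A\cap V)|$ for all $A\in\cA$. Put $\mu_0=\nu_0+(r/\Gamma)b$. Since $rm2^m\le1$, this is a nonnegative measure with the same mass as $\nu_0$. Let $\mu$ be its normalization.

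For $A\in\cA$ and $S=A\cap V$ we have
$$\mu_0(A)-\nu_0(A)\le\min\{1,\ r|\partial_mS|\}.$$
If $A^r\setminus A$ contains a vertex, its $\nu_0$-mass is at least $1$. Otherwise $\sd(\cdot,A)$ goes from $0$ to more than $r$ along every edge of $\partial_mS$, and so $\nu_0(A^r\setminus A)\ge r|\partial_mS|$. In both cases \eqref{hall} holds.

Finally, let $A_*$ be the union of the closed half-edges with an endpoint in $S_*$. For $t<rm/\Gamma\le\delta_0$, the set $A_*^t\setminus A_*$ meets the drawing only in one segment of length $t$ on each edge of $\partial_mS_*$, and it contains no vertex. Hence
$$\nu_0(A_*^t)-\nu_0(A_*)=t2^m<\frac{rm2^m}\Gamma=\mu_0(A_*)-\nu_0(A_*).$$
By Lemma \ref{strassen}, $W_\infty(\mu,\nu)\ge rm/\Gamma$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{emp}}

\begin{proof}
Part (ii) follows from Theorem \ref{main}, Lemma \ref{chernoff} and a union bound. For the rest we may assume that $D$ has more than one point.

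\medskip
\textbf{\emph{Step 1:}} We prove (iii). The upper bound in (i) is the case $\gamma=1$. Put $m=n\gamma$, $N=2m$ and $r_0=\omega_\nu(m^{-1/2})$. Since $\nu$ has full support, Lemma \ref{iso} gives
\begin{equation}\label{diam}
0<\diam D=\omega_\nu(\pi/2)\le Nr_0.
\end{equation}
Taking $A=\{x\}$ in \eqref{isop}, we see that every ball of radius $r_0$ has mass at least $\sin^2(m^{-1/2})\ge1/N$. Thus $N(2r_0)\le N$.

For a unit vector $u$, the spectral gap gives
$$\cE(u)\ge\cE(|u|)\ge\gamma\sin^2H(u^2\nu,\nu)\ge\frac\gamma4H(u^2\nu,\nu)^2.$$
Let $j=\lceil5\sqrt{\log N}\rceil$. By Lemma \ref{iso}, the assumption of (ii) holds with $\ep^2=j^2/(4n)$ and $r=jr_0$. So $W_\infty(\nu_n,\nu)\le Cr_0(\log N)^{3/2}$ outside an event of probability at most $2N^3e^{-j^2/4}\le1/N$. By \eqref{diam}, that event contributes at most $r_0$ to the expectation.

\medskip
\textbf{\emph{Step 2:}} We prove the lower bound in (i). Put $\ep=1/(40\sqrt n)$ and $r=\omega_\nu(n^{-1/2})/41$. By Lemma \ref{iso}, $r<\omega_\nu(\ep)$. So there is a nonempty Borel set $A$ for which $p=\nu(A)$ and $q=\nu(A^r)$ satisfy
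$$q<1,\qquad\vartheta(q)<\vartheta(p)+\ep.$$
It suffices to show $\PP(W_\infty(\nu_n,\nu)>r)\ge c$.

If $q\le1/(2n)$, then with probability at least $1/2$ no sample lies in $A^r$. A point of the support is then farther than $r$ from every sample. If $1-p\le1/(2n)$, then with probability at least $1/2$ we have $\nu_n(A)=1>q$. Either event forces $W_\infty(\nu_n,\nu)>r$.

In the remaining case, $\sqrt p\ge\sqrt q-\ep\ge1/(2\sqrt n)$, so $v^2:=np(1-p)\ge1/8$. Taylor's formula for $\sin^2$ gives
$$n(q-p)\le2n\ep\sqrt{p(1-p)}+n\ep^2=\frac v{20}+\frac1{1600}\le\frac v{19}.$$
The variable $Y=n(\nu_n(A)-p)/v$ has mean $0$ and variance $1$, and $\E Y^4\le3+v^{-2}\le11$. By H\"older's inequality, $\E Y_+=\frac12\E|Y|\ge1/(2\sqrt{11})>2/19$. On the other hand, $\E Y_+\le1/19+\PP(Y>1/19)^{1/2}$. Therefore $\PP(\nu_n(A)>q)\ge19^{-2}$, and Lemma \ref{strassen} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

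\begin{proof}
\textbf{\emph{Step 1:}} The lower bound is Le Cam's argument. Let $\mu,\nu\in\cM$ with $H(\mu K,\nu K)\le n^{-1/2}$, and let $p,q$ be the densities of the two $n$-fold products. Then $\int\sqrt{pq}\ge(1-\frac1{2n})^n\ge\frac12$, so $\int\min\{p,q\}\ge\frac12(\int\sqrt{pq})^2\ge\frac18$. By the triangle inequality, the risks of any estimator at $\mu$ and $\nu$ add up to at least $W_\infty(\mu,\nu)/8$.

For the upper bound, note that by Lemma \ref{convex} the $W_\infty$-diameter of $\cM$ is $\omega_\cM(\pi/2)\le6nr_n$. In particular $r_n>0$. Put
$$N=n+N(r_n),\qquad j=\lceil8\sqrt{\log N}\rceil,\qquad r=3jr_n\ge\omega_\cM(j/\sqrt n).$$
Take two disjoint groups of $\lfloor n/2\rfloor\ge n/3$ observations.

\medskip
\textbf{\emph{Step 2:}} We show that for each Borel set $B$ there is a grid of at most $4n+1$ numbers that meets every interval $I_\nu=[\nu(B),\nu(B^r)]$, $\nu\in\cM$.

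Let $\eta=1/(2n)$. For $\nu,\nu'\in\cM$, the mixture $\nu''=(1-\eta)\nu+\eta\nu'$ satisfies $\cos H(\nu''K,\nu K)\ge\sqrt{1-\eta}\ge\cos(n^{-1/2})$. Hence $W_\infty(\nu'',\nu)\le r$. Hall's condition in both directions gives
$$|I_\nu|\ge\eta\big(\nu'(B)-\nu(B)\big),\qquad|I_\nu|\ge\eta\big(\nu(B^r)-\nu'(B^r)\big).$$
Put $a=\inf_{\nu'}\nu'(B^r)$ and $b=\sup_{\nu'}\nu'(B)$. If $b\le a$, every $I_\nu$ contains $a$. Otherwise every $I_\nu$ meets $[a,b]$. Optimizing each inequality over $\nu'$ and adding them gives $|I_\nu|\ge(b-a)/(4n)$. So $4n+1$ equally spaced points from $a$ to $b$ suffice.

\medskip
\textbf{\emph{Step 3:}} We estimate the mass of a Borel set $A$ from one group. Take the grid of Step 2 for $B=A^r$. For each grid point $t$, consider the convex sets
$$\cM_0^t=\{\nu\in\cM:\nu(A^r)\le t\},\qquad\cM_1^t=\{\nu\in\cM:\nu(A)>t\}.$$
If $\nu_0\in\cM_0^t$ and $\nu_1\in\cM_1^t$, then $W_\infty(\nu_0,\nu_1)>r$, and therefore $H(\nu_0K,\nu_1K)>j/\sqrt n$. Lemma \ref{test} gives a test between the two sets with error probability at most $2e^{-j^2/6}$. If one set is empty, use a constant test.

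Let $\hat p_A$ be the least grid point whose test selects $\cM_0^t$, or $1$ if there is none. Suppose that no test errs. Then no $t<\nu(A)$ is selected, while any grid point in $I_\nu$ is selected. Hence, for every $\nu\in\cM$, with probability at least $1-10ne^{-j^2/6}$,
$$\nu(A)\le\hat p_A\le\nu(A^{2r}).$$

Given a family $\cA$ of at most $2N^3$ sets, choose $\hat\nu_\cA\in\cM$ with $\hat\nu_\cA(A)\le\hat p_A$ for all $A\in\cA$. If there is no such measure, choose a fixed element of $\cM$. The vector $(\hat p_A)$ takes finitely many values, so the choice can be made measurably, with finitely many values. When all the bounds above hold, the true measure is feasible. Thus
\begin{equation}\label{fit}
\hat\nu_\cA(A)\le\nu(A^{2r})\qquad\text{for all }A\in\cA,
\end{equation}
outside an event of probability at most $20N^4e^{-j^2/6}\le1/(2N)$.

\medskip
\textbf{\emph{Step 4:}} We use the two groups in turn. Apply Step 3 to the first group and the family $\cA_0$ of Proposition \ref{robust}(i) at distance $2r$. Call the result $\sigma$. On the event \eqref{fit}, $\sigma$ and $\nu$ are $R$-comparable, where $R=Cr\log N\ge2r$.

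Conditionally on $\sigma$, apply Step 3 to the second group and the family that Proposition \ref{robust}(ii) assigns to $\sigma$ at distance $R$. Call the result $\hat\nu$. With probability at least $1-1/N$ both stages succeed, and then
$$W_\infty(\hat\nu,\nu)\le CR\log N\le Cr_n(\log N)^{5/2}.$$
Since $\hat\nu\in\cM$, the error never exceeds $6nr_n$. So the exceptional event contributes at most $6r_n$ to the risk.
\end{proof}

\subsection{Proof of Corollary \ref{quant}}

\begin{proof}
Apply Theorem \ref{main} at the distances $r=2^j\delta$ for $0\le j\le\lceil\log_2(\diam D/\delta)\rceil$. Let $\Phi$ consist of the functions $\phi_A=\sd(\cdot,A)$ for the nonempty sets $A$ so obtained, or of the zero function if there are none. On the line, $W_\infty(\phi_\sharp\mu,\phi_\sharp\nu)=\|Q_{\mu,\phi}-Q_{\nu,\phi}\|_{L^\infty}$; see \cite[Lemma 2.3]{LLL}. A $1$-Lipschitz map does not increase $W_\infty$, so $w\le W_\infty(\mu,\nu)\le\diam D$.

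Let $r$ be the least of our distances with $r\ge w$. Then $r\le\max\{\delta,2w\}$. For every nonempty set $A$ of the corresponding family,
$$\mu(A)\le\mu(\phi_A\le0)\le\nu(\phi_A\le r)=\nu(A^r).$$
Theorem \ref{main} gives the upper bound.
\end{proof}

\begin{rem}
By Theorems \ref{main} and \ref{sharp}, the best factor that polynomially many sets can guarantee lies between $c\log N/\log\log N$ and $C\log N$. Its exact order remains to be determined.
\end{rem}

\end{document}
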